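\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm, amsmath, amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exl}{Example}

\title{A Short Proof of the Consistency Theorem for\\ Prior, Posteriors, and Information Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fukuda (2019) characterized consistency among a countably additive prior, probabilistic posteriors, and information sets of positive prior probability. Consistency holds exactly when (i) each posterior is the prior conditioned on the information set, (ii) the information set lies in the set of states that share this posterior, and (iii) the two sets differ by a null event. This note gives a short, self-contained proof. A single lower bound on the prior yields both (i) and (iii), and the converse is the law of total probability. The lower bound replaces the usual step of showing that each posterior is concentrated on its own cell and vanishes on the others. As a result, the derivation of Bayes' rule at a state uses the information set at that state only.
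\end{abstract}

\section{Introduction}

An analyst who models an agent's beliefs often specifies three objects: a prior, a posterior at each state, and an information set at each state. It is customary to assume that the information sets partition the state space and that the posteriors are obtained by conditioning on them. The main theorem of Fukuda \cite{Fukuda19} derives Bayes' rule, and the partition property up to null events, from three consistency conditions. The prior is the average of the posteriors. Each posterior gives probability one to the corresponding information set. And the agent has the same posterior at every state that she considers possible. The information sets are assumed to have positive prior probability, and the state space is an arbitrary probability space.

This note proves that theorem in both directions under its original hypotheses (Theorem \ref{thm:main}). The idea is as follows. Since the prior is the average of the posteriors, it is at least the contribution of any one of them. On an information set, this says that the conditioned prior is at least the posterior, event by event. But one probability measure cannot dominate another unless the two are equal. Hence the contributions of the other posteriors never have to be computed.

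The argument also works one state at a time (Corollary \ref{cor:local}). Provided that the posteriors are probability measures averaging to the prior, the other two conditions at a single state give Bayes' rule at that state, even if they fail elsewhere.

\subsection*{Related Literature}

Three lines of work bear on this note. The first derives conditioning from consistency in type spaces. Mertens and Zamir \cite[Proposition 4.2]{MZ} do so for an agent who is certain of her own type and whose prior is the average of her types. Gaifman \cite{Gaifman} and Samet \cite{Samet} give related characterizations. The version with information sets is Theorem 1 of the extended abstract \cite{Fukuda19}, which prints no proof. I have not seen the proof in the journal version \cite{Fukuda24}, so the comparison made here is with the standard argument described next.

The second line concerns Markov kernels. A kernel that preserves a probability measure, and is concentrated at each point on the set where it takes the same value, is a conditional distribution of that measure. See Blackwell and Dubins \cite{BD} and, for a recent explicit proof on standard Borel spaces, Sariev \cite[Theorem 9]{Sariev}. That argument adapts to the present model and is the shortest earlier route to the theorem that I know. Section \ref{sec:compare} lists its steps and identifies those that are removed here.

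The third line concerns bounds on a posterior by a multiple of the prior. Such a bound is the criterion of Diaconis and Zabell \cite{DZ} for a change of belief to be representable as conditioning on a larger space. Huttegger \cite{Huttegger} relates that criterion to the prior being an average of posteriors. The bound itself is thus familiar. What is used below is that its constant is already good enough to force Bayes' rule on the given information set.

\section{An Epistemic Model}

All definitions in this section are those of \cite{Fukuda19}.

\subsection{Prior, Posteriors, and Information Sets}

A \textit{model} $\langle \Omega, \Sigma, \mu, P, t \rangle$ consists of a probability space $\langle \Omega, \Sigma, \mu \rangle$, whose countably additive measure $\mu$ is the \textit{prior}, and two mappings. The \textit{possibility correspondence} $P: \Omega \to \Sigma$ gives the information set $P(\omega)$ at each state, with $\mu(P(\omega))>0$. It is not assumed that $\omega \in P(\omega)$.\footnote{The definition in \cite{Fukuda19} also requires $\{ \omega \mid P(\omega) \subseteq E \} \in \Sigma$ for each $E \in \Sigma$. The proof does not use this.} The \textit{type mapping} $t: \Omega \times \Sigma \to [0,1]$ gives the posterior, or \textit{type}, $t(\omega, \cdot)$ at each state. Each $t(\cdot, E)$ is measurable, and the sets
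\[
(\uparrow t(\omega)) := \{ \omega' \mid t(\omega, \cdot) \leq t(\omega', \cdot) \}
\quad \text{and} \quad
(\downarrow t(\omega)) := \{ \omega' \mid t(\omega', \cdot) \leq t(\omega, \cdot) \}
\]
belong to $\Sigma$. Set functions are compared event by event.

The intersection of these two sets is the event $[t(\omega)] := \{ \omega' \mid t(\omega', \cdot) = t(\omega, \cdot) \}$, which I call the \textit{cell} of $\omega$. The distinct cells partition $\Omega$.

\subsection{Relations among Prior, Posteriors, and Information Sets}

A model is \textit{regular} if every type is a countably additive probability measure and the following conditions hold.
\begin{itemize}
\item \textit{Invariance}: $\mu(E) = \int_{\Omega} t(\omega', E) \, \mu(d\omega')$ for every $E \in \Sigma$.
\item \textit{Entailment}: $t(\omega, P(\omega)) = 1$ at every $\omega \in \Omega$.
\item \textit{Self-Evidence of Beliefs}: $P(\omega) \subseteq (\uparrow t(\omega))$ at every $\omega \in \Omega$.
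\end{itemize}

\section{Results}

\subsection{Main Result and Its Proof}

\begin{thm}[Fukuda \cite{Fukuda19}]\label{thm:main}
A model is regular if and only if, at every $\omega \in \Omega$,
\[
\text{(i) } t(\omega, \cdot) = \mu(\cdot \mid P(\omega)), \qquad
\text{(ii) } P(\omega) \subseteq [t(\omega)], \qquad
\text{(iii) } \mu\big([t(\omega)] \setminus P(\omega)\big) = 0.
\]
\end{thm}

\begin{proof}
\textit{Only if.} By taking complements,
\begin{equation}\label{eq:order}
\text{probability measures } \alpha \text{ and } \beta \text{ with } \alpha \leq \beta \text{ are equal.}
\end{equation}
Fix $\omega$, and put $A = P(\omega)$ and $C = [t(\omega)]$. Self-Evidence of Beliefs and (\ref{eq:order}) give $A \subseteq C$, which is (ii). For every $E \in \Sigma$,
\begin{equation}\label{eq:key}
\mu(E \cap A)
\;\geq\; \int_{C} t(\omega', E \cap A) \, \mu(d\omega')
\;=\; \mu(C) \, t(\omega, E)
\;\geq\; \mu(A) \, t(\omega, E).
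\end{equation}
The first step is Invariance with the nonnegative integral over $\Omega \setminus C$ discarded. The second holds because the integrand is the constant $t(\omega, E \cap A)$, which equals $t(\omega, E)$ by Entailment. The third is (ii). Taking $E = \Omega$ gives $\mu(A) = \mu(C)$, hence (iii). Dividing by $\mu(A)$ gives $\mu(\cdot \mid A) \geq t(\omega, \cdot)$, hence (i) by (\ref{eq:order}).

\textit{If.} By (i), the types are countably additive probability measures and Entailment holds. By (ii), Self-Evidence of Beliefs holds. Also by (ii), the cells have positive prior probability, so there are at most countably many of them. By (i)--(iii), the type on a cell $C$ is $\mu(\cdot \mid C)$. Summing over the cells gives Invariance:
\[
\int_{\Omega} t(\omega', E) \, \mu(d\omega') = \sum_{C} \mu(C) \, \mu(E \mid C) = \mu(E). \qedhere
\]
\end{proof}

The same proof covers the variants that \cite{Fukuda19} records after the theorem. First, the ``only if'' part needs only finite additivity of the types and of the prior. For a finitely additive prior, it uses just that the integral of bounded measurable functions is monotone and takes the usual value on simple functions. Second, the computation in the ``if'' part remains valid for a finitely additive prior when there are finitely many cells. With infinitely many cells Invariance can fail (Example \ref{ex:fa}), so the appeal to countable additivity cannot be removed. Third, (\ref{eq:key}) involves no division. If null information sets are allowed, a regular model therefore still satisfies (ii), (iii), and $\mu(E \cap P(\omega)) = \mu(P(\omega)) \, t(\omega, E)$, where both sides vanish if $\mu(P(\omega)) = 0$.

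\subsection{Comparison with the Standard Argument}\label{sec:compare}

The ``if'' part above is the usual law of total probability, and the use of (\ref{eq:order}) to obtain (ii) is already noted in \cite{Fukuda19}. The simplification lies in the derivation of (i) and (iii). Once (ii) is known at all states, the argument of \cite[Theorem 9]{Sariev}, adapted to this model, runs as follows.
\begin{enumerate}
\item Combine (ii) with Entailment at every state $\omega'$ to obtain $t(\omega', [t(\omega')]) = 1$, the property called Certainty of Beliefs in \cite{Fukuda19}.
\item Use the disjointness of the cells, and treat $\omega' \in C$ and $\omega' \notin C$ separately, to obtain $t(\omega', E \cap C) = \mathbf{1}_{C}(\omega') \, t(\omega, E)$.
\item Integrate to obtain $t(\omega, \cdot) = \mu(\cdot \mid C)$, the conclusion of Mertens and Zamir.
\item Evaluate at $A$ to obtain (iii), and then use (iii) to replace conditioning on $C$ by conditioning on $A$.
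\end{enumerate}

The last two steps can be merged by working with $E \cap A$ from the start. Even then, the exact evaluation of the integral requires showing that the types outside $C$ put no weight on $A$, which is the work of the first two steps. The proof of Theorem \ref{thm:main} omits those two steps altogether. Nonnegativity and a second use of (\ref{eq:order}) take their place, so no new tool is introduced.

Omitting them also reduces the hypotheses that are used, since they were the only place where Entailment and Self-Evidence of Beliefs at other states entered.

\begin{cor}\label{cor:local}
Let a model satisfy Invariance, and let every type be a finitely additive probability measure. For each state $\omega$, Entailment and Self-Evidence of Beliefs hold at $\omega$ if and only if (i)--(iii) hold at $\omega$.
\end{cor}

\begin{proof}
The ``only if'' part of the proof of Theorem \ref{thm:main} applies word for word. Conversely, (i) gives Entailment at $\omega$, and (ii) gives Self-Evidence of Beliefs at $\omega$.
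\end{proof}

In Example \ref{ex:local}, the corollary applies although Certainty of Beliefs fails with positive prior probability, so that the standard argument stops at its first step.

\section{Concluding Remarks}

In a regular model, Bayes' rule and the almost-sure partition property are two readings of inequality (\ref{eq:key}). Comparing its two ends gives the former, and evaluating it at the sure event gives the latter. Only the converse needs all the cells at once, and only the converse needs countable additivity.

\appendix

\section{Appendix}

The two examples below concern the scope of the argument. The proofs above do not rely on them.

\begin{exl}\label{ex:local}
Let $\mu$ be uniform on $\Omega = \{1,2,3\}$, with $\Sigma = 2^{\Omega}$. Put $P(1) = \{1\}$, $P(2) = \{3\}$, and $P(3) = \{2\}$, and let $t(\omega, \cdot)$ be the point mass at the element of $P(\omega)$. Invariance and Entailment hold, and the cells are the singletons. Self-Evidence of Beliefs holds at state $1$, so Corollary \ref{cor:local} gives (i)--(iii) there. However, $t(\omega, [t(\omega)]) = 0$ on $\{2,3\}$, an event of prior probability $2/3$.
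\end{exl}

\begin{exl}\label{ex:fa}
This is a version of the classical failure of conglomerability under finite additivity (see Dubins \cite{Dubins}). Let $\Omega = \{1,2,\dots\} \times \{0,1\}$, $\Sigma = 2^{\Omega}$, and $E = \{1,2,\dots\} \times \{1\}$. Let $\lambda$ be the probability measure with mass $2^{-n-1}$ at $(n,j)$. Let $\rho$ be the $\{0,1\}$-valued finitely additive measure of a free ultrafilter containing $E$. Put $\mu = (\lambda + \rho)/2$, $P(n,j) = \{n\} \times \{0,1\}$, and $t(\omega, \cdot) = \mu(\cdot \mid P(\omega))$. Since $\rho$ vanishes on finite sets, each type is uniform on its two-point information set. Thus $[t(\omega)] = P(\omega)$, and (i)--(iii) hold everywhere. Yet $t(\cdot, E)$ is identically $1/2$ while $\mu(E) = 3/4$, so Invariance fails.
\end{exl}

\end{document}
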